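# Energy Minimization via Graph Cuts: One Construction for the Freedman–Drineas Conditions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Freedman and Drineas proved that a binary energy with interactions of order at most three can be represented by a graph exactly when it is regular. They also proved that an energy of any order can be so represented if all its nonlinear coefficients are nonpositive. We prove these statements together, using one counting identity and one kind of auxiliary vertex. The proof needs no reduction to the pairwise case, no second expansion in complemented variables, and no separate argument for positive cubic terms. The simplification concerns the combined theorem. For the last statement taken alone, our construction is essentially the classical one of Rhys and Balinski and does not improve on it.

**Keywords:** energy minimization, graph cuts, regularity.

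## 1 Introduction

Many labeling problems in computer vision are solved by encoding an energy in the cuts of a graph. Kolmogorov and Zabih [9] asked which energies admit such an encoding. Write $\mathcal F^k$ for the sums of terms that each depend on at most $k$ binary variables. The exact minimization theorem of Freedman and Drineas [5, Section 2] has three parts.

1. An energy in $\mathcal F^2$ is graph-representable if and only if its quadratic coefficients are nonpositive, that is, if and only if it is regular. This includes Theorem 1 of [5].
2. An energy in $\mathcal F^3$ is graph-representable if and only if it is regular.
3. An energy in $\mathcal F^k$ is graph-representable if its coefficients of degrees $2,\dots,k$ are nonpositive. These are the inequalities (6) of [5].

The constructions behind the three parts go back to Hammer [6], to Billionnet and Minoux [3], and to Rhys [10] and Balinski [2], respectively. The first two equivalences appear in [9].

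In [5] the first part is proved separately, and the others are reduced to it. Here we build a single graph directly from the coefficients of the energy. Its capacities are automatically nonnegative, except for those governed by one number $q_{ij}$ for each pair of variables. In each of the three parts it then remains only to read off the sign of $q_{ij}$.

The ingredients are known. The sufficient condition $q_{ij}\le 0$ is due to Zalesky [12] and to Živný and Jeavons [14]. The counting identity, and its use to make weights nonnegative, appear in an equivalent form in Anthony, Boros, Crama and Gruber [1], who build on notes of Fix. The auxiliary vertex is the standard one for threshold potentials [8, 11]. Our contribution is the short proof obtained by combining them.

Section 2 contains the full proof, which relies on no cited result. Section 3 compares it with earlier proofs. We do not treat the survey of approximation algorithms in [5].

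## 2 Exact Minimization

Section 2.1 gives the construction and a necessary condition. Sections 2.2–2.4 deduce the three parts in order, and Section 2.5 relates the conditions to submodularity.

### 2.1 The Basic Theorem

Consider a directed graph with nonnegative capacities whose vertices are a source $s$, a sink $t$, the indices $1,\dots,n$, and possibly some auxiliary vertices. A *cut* is a vertex set $A$ containing $s$ but not $t$. Its *cost* $c(A)$ is the total capacity of the arcs leaving $A$. Its *labeling* is the vector $x\in\{0,1\}^n$ with $x_i=1$ exactly when $i\in A$.

The graph *represents* $E:\{0,1\}^n\to\mathbb R$ if there is a constant $K$ such that, for every $x$, the cheapest cut with labeling $x$ costs $E(x)+K$. The labeling of a minimum cut then minimizes $E$. Following [9], this is the meaning we give to minimization via graph cuts.

For $i\ne j$, put
$$\Delta_{ij}E=E|_{x_i=1,\,x_j=1}+E|_{x_i=0,\,x_j=0}-E|_{x_i=1,\,x_j=0}-E|_{x_i=0,\,x_j=1}.$$
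The energy is *regular* if $\Delta_{ij}E\le0$ for every pair and all values of the other variables.

Let $E_\beta$ be the value of $E$ at the indicator vector of $\beta\subseteq\{1,\dots,n\}$, and let $\mathbf x_\alpha=\prod_{i\in\alpha}x_i$. Multiplying out $E=\sum_\beta E_\beta\,\mathbf x_\beta\prod_{i\notin\beta}(1-x_i)$ gives
$$E=\sum_\alpha a_\alpha\mathbf x_\alpha,\qquad a_\alpha=\sum_{\beta\subseteq\alpha}(-1)^{|\alpha|-|\beta|}E_\beta. \tag{1}$$
A term of $E$ that does not depend on some $x_i$ with $i\in\alpha$ contributes nothing to $a_\alpha$, because its contributions from $\beta\not\ni i$ and $\beta\cup\{i\}$ cancel. So for $E\in\mathcal F^k$ we have $a_\alpha=0$ whenever $|\alpha|>k$.

Write $a^+=\max(a,0)$ and $a^-=a^+-a$, both of which are nonnegative. Abbreviate the unordered pair $\{i,j\}$ to $ij$, and set
$$q_{ij}=a_{ij}+\sum_{\alpha\supsetneq ij}a_\alpha^+.$$

**Theorem 1** *Let $E:\{0,1\}^n\to\mathbb R$.*

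*(a) If $q_{ij}\le0$ for every pair $ij$, then $E$ is graph-representable.*

*(b) If $E$ is graph-representable, then $E$ is regular.*

**Proof:** (a) Let $z_\alpha$ be the number of $i\in\alpha$ with $x_i=0$, and put $h_{\alpha,p}=\min(p,z_\alpha)$. Since $\mathbf x_\alpha=1-h_{\alpha,1}$, equation (1) becomes
$$E=\text{const}+\sum_i a_ix_i-\sum_{|\alpha|\ge2}a_\alpha h_{\alpha,1}. \tag{2}$$

List the elements of $\alpha$ with the zeros first. A pair contains a zero exactly when its earlier member is a zero, and the element in position $p+1$ is preceded by $\min(p,z_\alpha)$ zeros. Counting the pairs that contain a zero therefore gives
$$\sum_{p=1}^{|\alpha|-1}h_{\alpha,p}-\sum_{ij\subseteq\alpha}h_{ij,1}=0. \tag{3}$$

For each $\alpha$ with $|\alpha|\ge3$, add $a_\alpha^+$ times (3) to (2):
$$E=\text{const}+\sum_i a_ix_i+\sum_{ij}(-q_{ij})\,h_{ij,1}+\sum_{|\alpha|\ge3}\Big(a_\alpha^-\,h_{\alpha,1}+\sum_{p=2}^{|\alpha|-1}a_\alpha^+\,h_{\alpha,p}\Big). \tag{4}$$
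Every $h_{\alpha,p}$ now has a nonnegative weight. The graph is read off from (4).

- For each $i$, take an arc $i\to t$ of capacity $a_i^+$ and an arc $s\to i$ of capacity $a_i^-$. Together they cost $a_i^+x_i+a_i^-(1-x_i)=a_ix_i+a_i^-$.
- For each term $w\,h_{\alpha,p}$ with $w>0$, take a new vertex $v$, an arc $s\to v$ of capacity $wp$, and an arc $v\to i$ of capacity $w$ for each $i\in\alpha$. These arcs cost $wp$ if $v\notin A$ and $wz_\alpha$ if $v\in A$. The cheaper choice costs $w\,h_{\alpha,p}$.

No arc joins two auxiliary vertices, so for fixed $x$ these choices are independent. By (4), the cheapest cut with labeling $x$ costs $E(x)$ plus a constant.

(b) We use the usual uncrossing argument. Let $A$ and $B$ be cheapest cuts whose labelings are the indicators of $X$ and $Y$. An arc leaving $A\cap B$ or $A\cup B$ leaves at least one of $A$ and $B$. An arc leaving both $A\cap B$ and $A\cup B$ leaves both $A$ and $B$. Hence $c(A\cap B)+c(A\cup B)\le c(A)+c(B)$. The labelings of $A\cap B$ and $A\cup B$ are the indicators of $X\cap Y$ and $X\cup Y$, so
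$$E_{X\cap Y}+E_{X\cup Y}\le E_X+E_Y. \tag{5}$$
Regularity is the case $X=\beta\cup\{i\}$, $Y=\beta\cup\{j\}$ with $i,j\notin\beta$. □

*Size of the graph.* Suppose $k$ is fixed and $E$ is given by $m$ tables, each on at most $k$ variables. The coefficients (1) can be computed table by table. So the graph has $O(n+m)$ vertices and arcs, and is built in polynomial time.

The auxiliary vertices for pairs are optional. Since $h_{ij,1}=(1-x_i)+x_i(1-x_j)$, such a vertex may be replaced by arcs $s\to i$ and $i\to j$ of capacity $w$. In each of the three cases below, this leaves one auxiliary vertex per nonzero coefficient of degree at least three, which is no more than [5] uses.

### 2.2 The $\mathcal F^2$ Case

For $E\in\mathcal F^2$, equation (1) gives $\Delta_{ij}E=a_{ij}=q_{ij}$. By Theorem 1, graph-representability, regularity, and the condition that all $a_{ij}\le0$ are equivalent. This proves the first part.

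If $E=\sum_i\theta_i(x_i)+\sum_{i<j}\theta_{ij}(x_i,x_j)$, then only $\theta_{ij}$ contributes to $\Delta_{ij}E$. The condition then takes the familiar form
$$\theta_{ij}(0,0)+\theta_{ij}(1,1)\le\theta_{ij}(0,1)+\theta_{ij}(1,0).$$

### 2.3 The $\mathcal F^3$ Case

For $E\in\mathcal F^3$, equation (1) gives
$$\Delta_{ij}E=a_{ij}+\sum_{\ell\ne i,j}a_{\{i,j,\ell\}}\,x_\ell .$$
The maximum of this expression over the binary variables $x_\ell$ is $q_{ij}$. Thus $E$ is regular exactly when all $q_{ij}\le0$. By Theorem 1, it is graph-representable exactly when it is regular, which proves the second part. Only the whole energy needs to be regular; its individual terms need not be.

### 2.4 The General $\mathcal F^k$ Case

Let $E\in\mathcal F^k$ satisfy the inequalities of Freedman and Drineas:
$$\boxed{\ \sum_{\beta\subseteq\alpha}(-1)^{|\alpha|-|\beta|}E_\beta\le0\quad\text{whenever }2\le|\alpha|\le k.\ } \tag{6}$$
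By (1), $a_\alpha\le0$ whenever $|\alpha|\ge2$. Hence $q_{ij}=a_{ij}\le0$, and Theorem 1(a) shows that $E$ is graph-representable. This proves the third part.

### 2.5 Submodularity

Inequality (5) says that $E$ is submodular. The relation between (6) and submodularity, raised in [5], is therefore given by
$$(6)\ \Longrightarrow\ \text{all }q_{ij}\le0\ \Longrightarrow\ \text{graph-representable}\ \Longrightarrow\ \text{submodular}.$$
None of these implications reverses in general.

1. The function $\max(x_1,x_2,x_3)$ has all $q_{ij}=0$. Its cubic coefficient is $+1$, so it violates (6).
2. The function $\max(x_1,\dots,x_4)$ has all $q_{ij}=1$. It equals $h_{\{1,2,3,4\},3}+\sum_i x_i-3$, so the arcs in the proof of Theorem 1 represent it.
3. Živný, Cohen and Jeavons [13] proved that some submodular functions of four variables are not graph-representable.

## 3 Relation to Earlier Proofs

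The proof in [5] first converts pairwise energies into graphs, and then converts higher-order energies into pairwise ones. For $\mathcal F^3$ it expands each triple term in the variables or in their complements, according to the sign of the cubic coefficient. It then recovers regularity from the resulting quadratic coefficients. A further reduction handles $\mathcal F^k$.

The shortest earlier route we know to all three constructions is the one described by Boros and Gruber [4]. It has three stages.

1. Following [3], rewrite the nonlinear part of a regular cubic as a negative combination of products of variables and products of complemented variables.
2. Make each kind of product quadratic, using an identity for each kind.
3. Apply Hammer's construction [6] to the quadratic result.

Billionnet and Minoux [3] instead give a network directly, again for two kinds of product. The unified treatment in [13] uses a theorem on fan functions together with a cited decomposition of cubics. The treatments of the condition $q_{ij}\le0$ in [12, 14] pass through pairwise energies.

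In the proof above, identity (3) replaces the first stage. A single vertex construction replaces the other two, and it serves pairs, triples of either sign, and higher terms alike. Identity (3) is the first identity of [1, Lemma 3.1], written in terms of zeros rather than ones. There it is used to make symmetric functions quadratic.

The gain has two limits. First, for (6) alone identity (3) is unnecessary, and what remains is the network of Rhys and Balinski with finite capacities in place of infinite ones. We have not found a simpler argument than theirs for that part in isolation. Second, a positive monomial of degree $d\ge4$, which lies outside the theorem of [5], costs $d-2$ auxiliary vertices here. Ishikawa's reduction [7] uses only $\lfloor(d-1)/2\rfloor$, at the price of distinguishing even and odd $d$.
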